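\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\omega_\pi}
\newcommand{\om}{\omega_\mu}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}

\title{Auditing Fairness under Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a disparity can be detected from the log of a deployed model. Individuals arrive one at a time, the policy that selects them is unknown, and both the group mix and the model's mean output drift, possibly in response to past data. For arbitrary bounds $\op(h)$ and $\om(h)$ on the two drifts over $h$ steps, the detection threshold is, up to universal constants,
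\[
R=\inf_{h\ge1}\Big\{\op(h)\,\om(h)+\min\{\op(h),\om(h)\}/\sqrt h\Big\}.
\]
Above the threshold, an anytime-valid betting test rejects as quickly, up to constants, as is possible for iid data. Below it, there are a fair and an unfair system whose infinite logs have exactly the same distribution. A consequence is that double robustness fails under feedback. With drifts of $a$ and $b$ per step, the threshold has order $\min(a,b)$ rather than $ab$. Against a balanced iid alternative we find its exact first-order value, $2ab/\sqrt{a^2+b^2}$. Delaying either feedback loop by two observations restores the product. We also obtain the minimax rate for estimating an average conditional covariance with feedback. For H\"older drift, the root-$n$ rate is attainable if and only if the larger of the two exponents, rather than their sum, is at least $1/2$.
\end{abstract}

{\small\setcounter{tocdepth}{2}\tableofcontents}

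\section{Introduction}

A deployed model is seldom audited under stable conditions. The model is updated as data arrive, the population changes, and the rule deciding whose cases enter the log may itself be learning. Chugg, Cortes-Gomez, Wilder and Ramdas~\cite{chugg} proposed to audit such systems by betting on the difference between the model's outputs for two groups. Their test may be monitored continuously, and it stays valid however the common mean of the two groups drifts.

This robustness relies on seeing one output from each group \emph{at the same moment}. A real log lists one individual at a time, and the remedy suggested in~\cite{chugg} is to wait until both groups have appeared. When the means are constant, this is harmless. When they drift, the outputs being compared come from different times, and time becomes a confounder. A model that treats both groups identically at every instant looks unfair if one group tends to arrive when outputs are high. Known sampling probabilities would remove the problem, but an external auditor rarely has them. What she may have is a bound on how fast things change. We ask which disparities she can then detect, and how quickly.

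The theory of doubly robust inference suggests an answer. Confounding requires both the group mix and the mean output to move, so its size should be the \emph{product} of the two drifts. This is correct when the drift is fixed in advance. We show that it is wrong when the system reacts to its own data, and we find the law that replaces it.

\textbf{Contributions.} Our bounds on the drift are arbitrary moduli of continuity. We assume no stationarity, mixing, or model of the feedback.
\begin{enumerate}
\item We give a betting test and a confidence sequence for the average disparity that are valid under drift and feedback. Every disparity $\gamma$ above a constant multiple of the quantity $R$ in the abstract is detected in expected time $O(\gamma^{-2}\log(\log(1/\gamma)/\alpha))$. This order is optimal even for iid data (Theorem~\ref{thm:upper}).
\item We prove a matching impossibility result for every pair of moduli. A fair system can reproduce exactly, and forever, the log of a system whose disparity has order $R$ (Theorem~\ref{thm:lower}).
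\item For drifts of at most $a$ and $b$ per step, we show that even an \emph{iid} unfair log can be reproduced. For balanced binary data the critical disparity is $(2+o(1))ab/\sqrt{a^2+b^2}$ (Theorem~\ref{thm:iid}). If either the policy or the model reacts with a delay of two observations, the threshold falls to order $ab$ (Proposition~\ref{prop:delay}).
\item We deduce that the minimax error for estimating the average conditional covariance from $n$ observations is of order $R+n^{-1/2}$ (Corollary~\ref{cor:minimax}). For H\"older exponents $s\ge s'$ this is $n^{-(s+s')/(1+2s')}+n^{-1/2}$, against $n^{-(s+s')}+n^{-1/2}$ without feedback.
\end{enumerate}

To see why feedback matters, imagine a fair operator with a hidden dial that raises both the share of group~1 and the mean output. If the dial is set at random to $\pm\beta$, the log shows a spurious disparity of order $\beta^2$. An auditor would normally learn the setting and correct for it. However, each observation moves her estimate of the dial by only about $\beta^2$. If the operator turns the dial back by that amount after every observation, her beliefs about its current position never change. A drift of $\beta^2$ per step thus sustains a disparity of order $\beta^2$, where the product rule predicts $\beta^4$. An operator who really is unfair by this amount has an explanation that no quantity of data can refute.

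\textbf{Additional Related Work.} Testing by betting is described in~\cite{shafer}, and~\cite{chugg} builds on the two-sample tests of~\cite{shekhar}. Ramdas~\cite{logopt} recently obtained log-optimal two-sample tests, allowing a past-dependent null law for paired data and unequal sample sizes for fixed laws. Other recent auditing work studies restricted access to outputs~\cite{pitsiorlas} and model updates~\cite{ajarra}. When the sampling policy is known, drift can be handled by importance weighting~\cite{offpolicy} or by rerunning the allocation rule~\cite{simon}. That adaptive allocation and time trends together inflate the type-I error is well known in clinical trials~\cite{simon,robertson}. That feedback can obstruct identification is classical in control~\cite{ljung}.

The closest result is the sequential independence test of Podkopaev et al.~\cite{skit}. It is valid if, between consecutive observations, at most one marginal changes and neither stream feeds into the other. They give an example showing that their test can fail when both marginals change. We remove both assumptions and determine what \emph{any} test can achieve.

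Our target is a conditional covariance, for which product-rate guarantees are standard with independent data~\cite{robins,shah,mcgrath}. With deterministic trends, difference-based methods give the product rate; see Wang et al.~\cite{wang} for variance estimation. To our knowledge, the limits under feedback were not previously known. Two of our tools come from other fields. Centering one variable by a future average and the other by a past average is a device from dynamic panel models~\cite{arellano,hayakawa}. The dial is implemented by the posterior matching scheme of Shayevitz and Feder~\cite{pm}, which was designed for communication with feedback.

\section{Preliminaries}

At time $t=1,2,\dots$ the auditor receives a \emph{record} $(A_t,Y_t)$. Here $A_t\in\{0,1\}$ is an individual's group and $Y_t\in[0,1]$ is the model's output. The sequence of records is the \emph{log}. A \emph{system} is a probability space with a filtration $(\cF_t)_{t\ge0}$ to which the records are adapted. The filtration may contain information hidden from the auditor, such as the state of the model. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

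\textbf{Fairness.} Define the group mix, the mean output, and the conditional covariance
\[
\pi_t=\E[A_t|\cF_{t-1}],\qquad \mu_t=\E[Y_t|\cF_{t-1}],\qquad c_t=\Cov(A_t,Y_t|\cF_{t-1}).
\]
If $\Delta_t=\E[Y_t|A_t=1,\cF_{t-1}]-\E[Y_t|A_t=0,\cF_{t-1}]$ is the gap between the group means, then $c_t=\pi_t(1-\pi_t)\Delta_t$. So $c_t$ is the gap weighted by the overlap of the groups, and we call it the \emph{disparity}. A system is \emph{fair} if $c_t=0$ almost surely for all $t$. Whenever both groups can appear, this is the time-varying null of~\cite{chugg}. As written it expresses statistical parity. Equality of opportunity is obtained by logging only individuals with a positive label.

We measure unfairness by $C_n=\sum_{t\le n}c_t$. Some consistency of sign is needed for detection, since disparities with independent hidden random signs can produce an iid fair log.

\textbf{Drift.} A \emph{modulus} is a nondecreasing subadditive function $\{1,2,\dots\}\to[0,1]$. Write $\|U\|_t=\E[U^2|\cF_t]^{1/2}$.

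\begin{definition}
For a pair of moduli $\omega=(\op,\om)$, the class $\cP(\omega)$ consists of all systems such that, almost surely, for all $t,h\ge1$,
\begin{equation}\label{eq:drift}
\|\pi_{t+h}-\pi_t\|_{t-1}\le\op(h),\qquad \|\mu_{t+h}-\mu_t\|_{t-1}\le\om(h).
\end{equation}
\end{definition}

This covers smooth and rough trends, random walks, occasional jumps, and online learners with a bounded step size. It restricts the size of the changes and leaves their dependence on the past arbitrary. Put
\begin{equation}\label{eq:R}
R_h=\op(h)\om(h)+\frac{\min\{\op(h),\om(h)\}}{\sqrt h},\qquad R=R(\omega)=\inf_{h\ge1}R_h .
\end{equation}

\textbf{Problem Formulation.} The auditor knows $\omega$ and sees only the log. A sequential test is a possibly randomized stopping time $\tau$ of the log, at which she declares the system unfair. It has \emph{level} $\alpha\in(0,1)$ if $P(\tau<\infty)\le\alpha$ for every fair $P\in\cP(\omega)$. Its \emph{power} against a system $Q$ is $Q(\tau<\infty)$. We say that $P$ \emph{impersonates} $Q$ if their infinite logs have the same law. If a fair system in $\cP(\omega)$ impersonates $Q$, then every level-$\alpha$ test has power at most $\alpha$ against $Q$.

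\textbf{Martingales.} We use Ville's inequality~\cite{ville}: a nonnegative supermartingale with initial value one ever reaches $x>0$ with probability at most $1/x$.

\section{Methods}

Section~\ref{sec:betting} constructs the test, and Section~\ref{sec:lower} shows that its threshold is optimal. Section~\ref{sec:iid} treats iid alternatives, and Section~\ref{sec:delay} isolates the role of feedback.

\subsection{Betting on three blocks}\label{sec:betting}

To estimate a covariance, the auditor must center both variables. Fix $h$, divide time into blocks $B_j=\{jh+1,\dots,(j+1)h\}$ for $j\ge0$, and let a bar with subscript $j$ denote an average over $B_j$. For $j\ge1$ define the score
\begin{equation}\label{eq:score}
g_j=\frac1h\sum_{t\in B_j}
\begin{cases}
(A_t-\bar A_{j+1})(Y_t-\bar Y_{j-1}),&\text{if }\op(h)\le\om(h),\\
(A_t-\bar A_{j-1})(Y_t-\bar Y_{j+1}),&\text{otherwise.}
\end{cases}
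\end{equation}
The slower variable is centered using the future, and the faster one using the past. Feedback can correlate a future baseline with present noise, but only to the extent that the baseline can move. This is the source of the minimum in~\eqref{eq:R}.

\begin{lemma}\label{lem:score}
For every system in $\cP(\omega)$, all $h,j\ge1$ and all $\lambda\in(0,1]$,
\[
\E\big[\exp\{\pm\lambda(g_j-\bar c_j)\}\,\big|\,\cF_{(j-1)h}\big]\le\exp\{\lambda(8R_h+\lambda/h)\}.
\]
\end{lemma}

Under fairness, $\exp\{\lambda(\pm g_j-8R_h-\lambda/h)\}$ is therefore a legitimate payoff. Each bet takes three blocks to settle, so we play three interleaved games for each sign, as is done for lagged forecasts~\cite{henzi}. To adapt to the size of the disparity, we spread the initial capital over a geometric grid of stakes, as in~\cite{howard}. For $k\ge1$, let $h_k$ minimize $R_h$ over $h\le2^k$, and set
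\[
\lambda_k=2^{-k}h_k,\qquad f_k=8R_{h_k}+2^{-k},\qquad L_k=\log\frac{6k(k+1)}{\alpha}.
\]
Using blocks of length $h_k$, define
\begin{equation}\label{eq:SW}
S_{n,k}=h_k\sum_{j\ge1:\,(j+2)h_k\le n}g_j,\qquad W_{n,k}=nf_k+2^{k+2}L_k .
\end{equation}
If $|S_{n,k}|>W_{n,k}$, one of the six games at scale $k$ has multiplied its capital by more than $e^{L_k}$. This cannot happen when $2^k>n$, because $|S_{n,k}|\le n$.

\begin{algorithm}[h]
\caption{Auditing under feedback}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} level $\alpha$, moduli $\op,\om$
\For{$n=1,2,\dots$}
\State Receive $(A_n,Y_n)$ and compute $S_{n,k}$ for all $k$ with $2^k\le n$
\State If $|S_{n,k}|>W_{n,k}$ for one of these $k$, stop and \textbf{reject}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\tau$ be the stopping time of Algorithm~\ref{alg}. The following hold for every system in $\cP(\omega)$.
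\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$, we have $|S_{n,k}-C_n|\le W_{n,k}$ for all $n$ and $k$. In particular, the test has level $\alpha$.
\item[(b)] Almost surely, $\tau<\infty$ on the event $\limsup_n|C_n|/n>24R$.
\item[(c)] Let $\gamma\in(0,1/4]$ satisfy $\gamma\ge96R$, and let $n_\gamma=\sup_{n\ge0}(n-|C_n|/\gamma)$. Then
\[
\E[\tau]\lesssim \E[n_\gamma]+\frac1{\gamma^2}\log\bigg(\frac{\log(1/\gamma)}{\alpha}\bigg).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. If the system is fair up to time $n_0$ and has $c_t\ge\gamma$ afterwards, then $n_\gamma\le n_0$. Part (c) then has the form of the bound in~\cite{chugg} for paired data, with an iterated logarithm in place of $\log(1/\gamma)$. Already for iid Bernoulli data, the term $\gamma^{-2}\log(1/\alpha)$ is necessary~\cite{wald}, and so is the iterated logarithm along a sequence $\gamma\to0$~\cite{farrell}. The drift thus affects which disparities can be detected, but not the order of the time needed to detect them. Optimizing over $k$ in part (a) gives a confidence sequence for $C_n/n\in[-\frac14,\frac14]$ of width $O\big(R+\sqrt{\log(2\log(en)/\alpha)/n}\big)$.

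\subsection{Disparities that no audit can detect}\label{sec:lower}

The next result shows that $R$ is a property of the problem, and not only of the score~\eqref{eq:score}.

\begin{theorem}\label{thm:lower}
There is a universal constant $\kappa>0$ with the following property. For every pair of moduli $\omega$, there are systems $P,Q\in\cP(\omega)$ with binary outputs and $\pi_t,\mu_t\in[\frac14,\frac34]$ such that $P$ is fair, $P$ impersonates $Q$, and under $Q$, almost surely,
\[
c_t\ge0\ \text{ for all }t\qquad\text{and}\qquad \lim_{n\to\infty}C_n/n\ge\kappa R(\omega).
\]
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} locate the detection threshold for the long-run disparity between $\kappa R$ and $24R$.

The proof is in Appendix~\ref{app:lower}. The main difficulty is that the faster of the two means may be allowed a large smooth trend but only small rapid changes. It then cannot erase the auditor's information as the dial of the introduction does. We therefore let the auditor learn, and give both systems a hidden sign. The two systems are built jointly, each using the posterior of the other. The feedback in the fair system only has to cancel the \emph{difference} between the two posteriors, and we keep this difference small on every sample path.

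\subsection{Impersonating an iid system}\label{sec:iid}

One might hope that an unfair log with no sign of drift or serial dependence could be taken at face value. For $\Delta\in[0,1]$, let $Q_\Delta$ be the iid system with $A_t\sim\mathrm{Ber}(1/2)$ and binary outputs of mean $(1+\Delta)/2$ in group~1 and $(1-\Delta)/2$ in group~0. Its gap is $\Delta$, so $c_t=\Delta/4$.

For $a,b\in(0,1]$, let $\cP(a,b)$ be the class of systems with $\|\pi_{t+1}-\pi_t\|_{t-1}\le a$ and $\|\mu_{t+1}-\mu_t\|_{t-1}\le b$ for all $t$. By Minkowski's inequality, this is $\cP(\omega)$ with $\op(h)=\min(1,ah)$ and $\om(h)=\min(1,bh)$. Define
\[
\Delta^*=\frac{2ab}{\sqrt{a^2+b^2}} .
\]

\begin{theorem}\label{thm:iid}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Delta>\Delta^*/(1-\Delta^*/2)$, there is a level-$\alpha$ test for $\cP(a,b)$ with power one against $Q_\Delta$.
\item[(b)] For every $\zeta\in(0,1)$ there is $r_0>0$ such that, if $\sqrt{a^2+b^2}\le r_0$ and $\Delta\le(1-\zeta)\Delta^*$, a fair system in $\cP(a,b)$ impersonates $Q_\Delta$.
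\item[(c)] There is a universal $\kappa'>0$ such that $Q_\Delta$ is impersonated by a fair system
\begin{itemize}
\item with $|\pi_{t+1}-\pi_t|\le a$ and $|\mu_{t+1}-\mu_t|\le b$ on every path, if $\Delta\le\kappa'\min(a,b)$;
\item in $\cP(\omega)$, if $\Delta\le\kappa'R(\omega)$ and both $\op(h)/\sqrt h$ and $\om(h)/\sqrt h$ are nonincreasing.
\end{itemize}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:iid}. Any procedure with power one against $Q_\Delta$ therefore rejects, with probability one, some fair system that moves by $O(\Delta)$ per step. This applies in particular to procedures that pair or batch the arrivals and then run a consistent two-sample test.

\subsection{Delayed feedback}\label{sec:delay}

Call the group mix \emph{delayed} if $\pi_t$ is $\cF_{\max(t-3,0)}$-measurable for all $t$, so that it does not react to the two most recent steps. Define a delayed mean output in the same way. A trend fixed in advance is delayed.

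\begin{proposition}\label{prop:delay}
Let $a=\op(1)$ and $b=\om(1)$. Run Algorithm~\ref{alg} with $h_k=1$, $f_k=ab+2^{1-k}$, and the first line of~\eqref{eq:score}. For systems in $\cP(\omega)$ with a delayed group mix, Theorem~\ref{thm:upper} then holds with $ab$ in place of $R$. The same is true for a delayed mean output, using the second line of~\eqref{eq:score}. Conversely, $Q_{ab}$ is impersonated by a fair system in $\cP(\omega)$ in which both are fixed in advance.
\end{proposition}

The proof is in Appendix~\ref{app:rest}. Thus the product rule can fail only when \emph{both} loops react promptly. An operator who controls the sampling probabilities can restore it by delaying their updates, while the model continues to learn online.

\section{Examples}

\textbf{Bounded speed.} For $\cP(a,b)$ we have $\min(a,b)\le R\le R_1\le2\min(a,b)$. The same holds for the random-walk moduli $\min(1,a\sqrt h)$ and $\min(1,b\sqrt h)$. When $a=b$, the largest gap of an iid system $Q_\Delta$ that can be impersonated is about $\sqrt2\,a$ with prompt feedback, and of order $a^2$ with delayed feedback.

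\textbf{Bounded range.} If $\op\equiv a$ and $\om\equiv b$, letting $h\to\infty$ gives $R=ab$. In this case feedback does not change the order of the threshold.

\textbf{H\"older drift.} For this example we first record the fixed-sample form of our results. The proof is in Appendix~\ref{app:rest}.

\begin{corollary}\label{cor:minimax}
For all $\omega$ and $n$, with the infimum taken over estimators based on $n$ records,
\[
\inf_{\hat c}\ \sup_{P\in\cP(\omega)}\E_P|\hat c-C_n/n|\asymp R(\omega)+n^{-1/2}.
\]
If the bounds~\eqref{eq:drift} are imposed on every path rather than in conditional mean square, the minimax risk is still at least of order $R(\omega)/\log(en)+n^{-1/2}$.
\end{corollary}

Take the moduli $\min\{1,(h/n)^s\}$ and $\min\{1,(h/n)^{s'}\}$, in either order, where $0<s'\le s\le1$. Then $R_h=(h/n)^{s+s'}+n^{-s}h^{s-1/2}$ for $h\le n$. If $s\ge1/2$, then $R_1\le2n^{-1/2}$. If $s<1/2$, the first term increases in $h$ and the second decreases, and they balance at $h\asymp n^{2s'/(1+2s')}$. This gives the last row of the following table. The first row follows in the same way from Proposition~\ref{prop:delay}, and is the covariance analogue of the rate in~\cite{wang}.

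\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Drift & Minimax error & Root-$n$ if and only if\\
\hline
Fixed in advance & $n^{-(s+s')}+n^{-1/2}$ & $s+s'\ge1/2$\\
With feedback & $n^{-(s+s')/(1+2s')}+n^{-1/2}$ & $\max(s,s')\ge1/2$\\
\hline
\end{tabular}
\end{center}

Multiplying the errors of optimal estimates of the two trends would give the exponent $s/(1+2s)+s'/(1+2s')$. The exponent $(s+s')/(1+2s')$ equals this when $s=s'$ and is strictly larger otherwise.

\section{Summary}

We have characterized, for arbitrary moduli of drift, which disparities can be detected from an unpaired log collected by an unknown adaptive policy. Above a threshold of order $R$, betting detects them at the iid rate. Below it, unfairness need not be identifiable. The threshold can be much larger than the product of the two drifts, and a short delay in either feedback loop removes the difference.

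\textbf{Limitations and societal impact.} The auditor must supply the moduli. Theorem~\ref{thm:iid} shows that she cannot verify them from the log, so they should come from documentation such as step sizes and update schedules. The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} are not optimized, and we have not evaluated the test empirically. For general moduli imposed on every path, our estimation bounds differ by a logarithmic factor. Finally, the impersonation results could be offered as an excuse for an observed disparity. They do not show that any particular system is fair, and the excuse is unavailable once the probabilities $\pi_t$ are logged, since $(A_t-\pi_t)Y_t$ has conditional mean $c_t$.

\newpage
\appendix

\section{Auditing multiple groups}

With $J$ groups, let $A^i_t$ indicate membership of group $i$. The conditional means of all groups that can appear at time $t$ agree if and only if $\Cov(A^i_t,Y_t|\cF_{t-1})=0$ for every $i$. We may therefore run Algorithm~\ref{alg} on each stream $(A_t^i,Y_t)$ at level $\alpha/J$, with the modulus of that group's share, and reject when any copy does. A union bound gives level $\alpha$, and Theorem~\ref{thm:upper} applies to each copy.

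\section{Omitted proofs}

\subsection{Proofs of Lemma~\ref{lem:score} and Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Proof of Lemma~\ref{lem:score}.}
We use only that $A_t,Y_t\in[0,1]$, so by symmetry we may assume $\op(h)\le\om(h)$. In this proof, $\E$ and $\|\cdot\|$ are conditional on $\cF_{(j-1)h}$. By the tower property, \eqref{eq:drift} holds in this norm for any two times in $B_{j-1}\cup B_j\cup B_{j+1}$.

Put $u_t=A_t-\pi_t$ and $Y^*_t=Y_t-\bar Y_{j-1}\in[-1,1]$. Both $u_t$ and $Y_t-\mu_t$ are martingale differences with conditional variance at most $1/4$, so their block averages have norm at most $1/(2\sqrt h)$. Decompose $e_j:=g_j-\bar c_j$ as
\begin{equation}\label{eq:decomp}
e_j=\underbrace{\frac1h\sum_{t\in B_j}(u_tY_t^*-c_t)}_{\mathrm{I}}\;-\;\underbrace{\vphantom{\sum_{t\in B_j}}\bar u_{j+1}(\bar Y_j-\bar Y_{j-1})}_{\mathrm{II}}\;+\;\underbrace{\frac1h\sum_{t\in B_j}(\pi_t-\bar\pi_{j+1})Y_t^*}_{\mathrm{III}} .
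\end{equation}
For $t\in B_j$ we have $\E[u_tY^*_t|\cF_{t-1}]=c_t$. Also, $\bar Y_j-\bar Y_{j-1}$ is determined before $B_{j+1}$ begins. Hence I and II each have mean zero and norm at most $1/(2\sqrt h)$. Since $\|\mathrm{III}\|\le\op(2h)\le2\op(h)$,
\[
\E e_j^2\le\big(h^{-1/2}+2\op(h)\big)^2\le 1/h+4R_h .
\]
To bound the mean of III, let $s=jh+1$. As $\pi_t-\pi_s$ is $\cF_{t-1}$-measurable for $t\in B_j$,
\[
\E[\mathrm{III}]=\frac1h\sum_{t\in B_j}\E\big[(\pi_t-\pi_s)(\mu_t-\bar Y_{j-1})\big]-\E\big[(\bar\pi_{j+1}-\pi_s)(\bar Y_j-\bar Y_{j-1})\big].
\]
The Cauchy--Schwarz inequality gives
\[
|\E e_j|\le\op(h)\Big(2\om(h)+\frac1{2\sqrt h}\Big)+2\op(h)\Big(\om(h)+\frac1{\sqrt h}\Big)\le4R_h .
\]
Finally, $|e_j|\le5/4$, and $e^x\le1+x+x^2$ for $|x|\le5/4$. Therefore
\[
\E e^{\pm\lambda e_j}\le1+4\lambda R_h+\lambda^2(1/h+4R_h)\le\exp\{\lambda(8R_h+\lambda/h)\}.
\]
This proves the lemma. We turn to the theorem.

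\paragraph{Short blocks suffice.}
Let $h>m$. By monotonicity, $\op(m)\om(m)\le R_h$, so $\min\{\op(m),\om(m)\}\le\sqrt{R_h}$. Thus
\[
R_m\le R_h+\sqrt{R_h/m}\le\tfrac32R_h+\tfrac1{2m}.
\]
It follows that $\min_{h\le m}R_h\le\frac32R+\frac1{2m}$. Taking $m=2^k$ yields
\begin{equation}\label{eq:fee}
f_k\le12R+5\cdot2^{-k}.
\end{equation}

\paragraph{Validity.}
Fix $k$ and write $h=h_k$. For each sign and each residue class of $j$ modulo $3$, form the running product of $\exp\{\lambda_k(\pm e_j-f_k)\}$ over that class. The variable $e_j$ is $\cF_{(j+2)h}$-measurable, and Lemma~\ref{lem:score} controls $e_{j+3}$ given $\cF_{(j+2)h}$. Hence these six products are nonnegative supermartingales with initial value one.

Let $\Lambda_k\ge0$ be the logarithm of the supremum of all six over all times. Ville's inequality gives $P(\Lambda_k>x)\le6e^{-x}$, so $\E\Lambda_k\le1+\log6<3$. Add the logarithms of the three products with a given sign, and multiply by $h/\lambda_k=2^k$. This gives
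\[
\Big|h\sum_{j\ge1:\,(j+2)h\le n}e_j\Big|\le nf_k+3\cdot2^k\Lambda_k .
\]
The blocks $B_j$ in this sum omit fewer than $3h\le3\cdot2^k$ of the times $1,\dots,n$, and $|c_t|\le1/4$. So for all $n$,
\begin{equation}\label{eq:master}
|S_{n,k}-C_n|\le nf_k+2^k(3\Lambda_k+1).
\end{equation}
Since $\sum_k6e^{-L_k}=\alpha$, with probability at least $1-\alpha$ we have $\Lambda_k\le L_k$ for all $k$. As $L_k\ge1$, part (a) follows.

\paragraph{Power and expected stopping time.}
By~\eqref{eq:master}, the test has stopped by time $n$ if, for some $k$,
\begin{equation}\label{eq:stop}
|C_n|>2nf_k+2^k(3\Lambda_k+1+4L_k).
\end{equation}
Almost surely every $\Lambda_k$ is finite, so~\eqref{eq:fee} gives part (b). For part (c), choose $k$ with $\gamma/80<2^{-k}\le\gamma/40$. Then $f_k\le\gamma/4$ by~\eqref{eq:fee}. Since $|C_n|\ge\gamma(n-n_\gamma)$, condition~\eqref{eq:stop} shows that
\[
\tau\le1+2n_\gamma+160\gamma^{-2}(3\Lambda_k+1+4L_k).
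\]
Take expectations and note that $1\le L_k\lesssim\log(\log(1/\gamma)/\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

If $R=0$, take $P=Q=Q_0$. So assume $R>0$. From here on we code the records as $X_t=2A_t-1$ and $Z_t=2Y_t-1$.

\paragraph{The critical time scale.}
Let $\omega_\vee$ and $\omega_\wedge$ be the pointwise maximum and minimum of the two moduli. Let $H$ be the least positive integer with $\omega_\vee(H)\ge H^{-1/2}$. It exists because $R>0$ forces $\omega_\vee(1)>0$.

We have $\omega_\vee(h)\le3/\sqrt h$ for all $h\le H$. This is immediate if $h<H$ or $H=1$, and otherwise follows from $\omega_\vee(H)\le2\omega_\vee(H-1)$. Consequently
\[
R\le R_h=\omega_\wedge(h)\big(\omega_\vee(h)+h^{-1/2}\big)\le4\omega_\wedge(h)/\sqrt h\qquad(h\le H).
\]
Taking $h=H$ shows that $\eps:=RH/12$ lies in $(0,1]$.

Both coordinates will be binary and $c_t$ is symmetric in them, so we may assume $\om(H)\ge H^{-1/2}$. For $h\le H$, subadditivity gives $\om(H)\le\lceil H/h\rceil\om(h)\le(2H/h)\om(h)$. Write $\rho=\rho(h)=\min(1,h/H)$. By monotonicity, for every $h\ge1$,
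\begin{equation}\label{eq:room}
\omega_\wedge(h)\ge\frac{3\eps\sqrt\rho}{\sqrt H},\qquad \om(h)\ge\frac{\rho}{2\sqrt H}.
\end{equation}

\paragraph{The two systems.}
Let $\eta\le1/10$ be a small universal constant, to be fixed below. No implied constant in this proof depends on $\eta$. Put $\lambda=\eta/\sqrt H$.

Divide time into epochs of length $H$. If $t$ is the $i$th time of its epoch, set $w_t=\min(i,H+1-i)/H$ and $\lambda_t=\lambda w_t$. Each epoch has its own independent uniform sign. Write $\sigma_t$ for the sign of the epoch containing $t$. In both systems, $\cF_t$ is generated by all the signs and the first $t$ records.

We define three functions $m_t,m_t',N_t\in(-1,1)$ of the records that precede $t$ in its epoch. All three are zero at the first time of an epoch. Given their values, set
\[
\xi_t=\eps\lambda_t(1-N_t^2),\qquad d_t=\xi_t\lambda_t\big(1-(m_t')^2\big).
\]
The conditional probabilities of $(X_t,Z_t)=(x,z)\in\{\pm1\}^2$ given $\cF_{t-1}$ are
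\begin{align}
Q:&\quad\tfrac14\big(1+\lambda_t\sigma_tz+d_txz\big),\label{eq:Q}\\
P:&\quad\tfrac14\big(1+\xi_t(\sigma_t-m_t')x\big)\big(1+\lambda_t(\sigma_t-m_t'+m_t)z\big).\label{eq:P}
\end{align}
Within an epoch, let $N_{t+1}=N_t+\lambda_t(1-N_t^2)X_t$. This stays in $(-1,1)$ because $\lambda_t<1/2$. Let $m_{t+1}$ and $m'_{t+1}$ be the posterior means of the current sign given the records through time $t$, computed under $Q$ and under $P$ respectively. They depend only on the kernels up to time $t$, and these are strictly positive. The recursion therefore defines all three functions on every history, and the same functions are used in both systems.

The kernel~\eqref{eq:P} is a product, so $P$ is fair. In both systems the conditional means of $X_t$ and $Z_t$ are at most $3\lambda$ in absolute value. In particular, $\pi_t,\mu_t\in[\frac14,\frac34]$.

\paragraph{The logs have the same law.}
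Given the past records, $\sigma_t$ has mean $m_t$ under $Q$. Under $P$ it has mean $m_t'$ and variance $1-(m_t')^2$. Averaging either~\eqref{eq:Q} or~\eqref{eq:P} over $\sigma_t$ thus gives
\[
\tfrac14(1+\lambda_tm_tz+d_txz).
\]
The law of the next record given the past records is the same in the two systems, so $P$ impersonates $Q$.

\paragraph{The posteriors stay close.}
Write $m_t=\tanh\ell_t$ and $m'_t=\tanh\ell'_t$. By Bayes' rule, a likelihood factor of the form $B+\sigma u$ adds $\artanh(u/B)$ to half the log-odds of $\sigma$. Hence, within an epoch,
\begin{align*}
\ell_{t+1}-\ell_t&=\artanh\frac{\lambda_tZ_t}{1+d_tX_tZ_t},\\
\ell'_{t+1}-\ell'_t&=\artanh\frac{\xi_tX_t}{1-\xi_tm'_tX_t}+\artanh\frac{\lambda_tZ_t}{1+\lambda_t(m_t-m'_t)Z_t}.
\end{align*}
The first term in the second line is $\xi_tX_t+O(\eps^2\lambda^2)$, and $\xi_tX_t=\eps(N_{t+1}-N_t)$. The other term differs from $\ell_{t+1}-\ell_t$ by $O(\lambda^2|m_t-m_t'|+\eps\lambda^3)$.

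Set $D_t=\ell'_t-\ell_t-\eps N_t$. Since $|m_t-m'_t|\le|\ell_t-\ell_t'|\le\eps+|D_t|$, there is a universal $C$ with
\[
|D_{t+1}-D_t|\le C\lambda^2(\eps+|D_t|).
\]
Each epoch begins with $D_t=0$. Therefore $\eps+|D_t|\le\eps(1+C\lambda^2)^H\le\eps e^{C\eta^2}\le2\eps$ for small $\eta$. So on every path,
\begin{equation}\label{eq:close}
|\ell'_t-\ell_t|\le2\eps,\qquad |D_{t+1}-D_t|\lesssim\eps\lambda^2\quad\text{within an epoch}.
\end{equation}

\paragraph{Both systems obey the drift bounds.}
Let $U_t=(1-N_t^2)(\sigma_t-m_t')$ and $V_t=(m_t-m'_t)/\eps$. Both are bounded by $2$ in absolute value, and
\begin{equation}\label{eq:means}
\begin{aligned}
P:&\quad 2\pi_t-1=\eps\lambda w_tU_t, && 2\mu_t-1=\lambda w_t\sigma_t+\eps\lambda w_tV_t,\\
Q:&\quad 2\pi_t-1=0, && 2\mu_t-1=\lambda w_t\sigma_t .
\end{aligned}
\end{equation}
Suppose first that $t$ and $t+h$ lie in the same epoch, and put
\[
\Gamma=|\ell_{t+h}-\ell_t|+|N_{t+h}-N_t|+\lambda^2h .
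\]
By~\eqref{eq:close}, the difference $\delta=\ell'-\ell=\eps N+D$ changes by $O(\eps\Gamma)$ between these two times. Thus $m'$, and hence $U$, changes by $O(\Gamma)$. Next, $m'-m=\tanh(\ell+\delta)-\tanh\ell$. The partial derivatives of this expression are bounded by $1$ in $\delta$ and by $|\delta|\le2\eps$ in $\ell$. So $V$ also changes by $O(\Gamma)$.

Under either system, the one-step increments of $\ell$ and $N$ are $O(\lambda)$ and have conditional mean $O(\lambda^2)$. Orthogonality of martingale differences gives
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_{t-1}\lesssim\lambda\sqrt h+\lambda^2h\lesssim\eta\sqrt\rho .
\end{equation}
We also have $|w_{t+h}-w_t|\le\rho$. If instead $t$ and $t+h$ lie in different epochs, then $w_t+w_{t+h}\le\min\{2,(h+1)/H\}\le2\rho$.

In both cases, $w\sigma$ changes by at most $2\rho$, while $wU$ and $wV$ change by $O(\sqrt\rho)$ in the norm $\|\cdot\|_{t-1}$. By~\eqref{eq:means} and~\eqref{eq:room}, both systems satisfy
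\[
\|\pi_{t+h}-\pi_t\|_{t-1}\lesssim\eps\lambda\sqrt\rho\lesssim\eta\,\op(h),\qquad
\|\mu_{t+h}-\mu_t\|_{t-1}\lesssim\lambda\rho+\eps\lambda\sqrt\rho\lesssim\eta\,\om(h).
\]
For small enough $\eta$, both lie in $\cP(\omega)$.

\paragraph{The disparity under $Q$.}
By~\eqref{eq:Q},
\[
c_t=\frac{d_t}4=\frac{\eta^2R}{48}\,w_t^2(1-N_t^2)\big(1-(m_t')^2\big)\ge0 .
\]
Applying~\eqref{eq:Gamma} from the first time of the epoch gives $\E_Q[N_t^2+(m_t')^2]\lesssim\eta^2$, which is at most $1/2$ for small $\eta$. Fix $\eta$ to meet this and the earlier requirements. The average of $w_t^2$ over an epoch is at least $\int_0^1\min(u,1-u)^2\,du=1/12$. So the average of $c_t$ over an epoch has expectation at least $\kappa R$, where $\kappa=\eta^2/1152$. The epochs are iid, and the strong law of large numbers completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

Put $r=\sqrt{a^2+b^2}$, $p=a/r$ and $q=b/r$. Then $p^2+q^2=1$ and $\Delta^*=2rpq$.

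\paragraph{The test.}
Let $G_t=pX_t+qZ_t$ and
\[
T_t=(1-pq\Delta^*)X_tZ_t-(q^3X_{t+1}+p^3Z_{t+1})G_t .
\]
Consider a fair system in $\cP(a,b)$, and take expectations given $\cF_{t-1}$. With $x_t=2\pi_t-1$ and $z_t=2\mu_t-1$, fairness says that $\E[X_tZ_t]=x_tz_t$. By the tower property,
\begin{multline*}
\E[(q^3X_{t+1}+p^3Z_{t+1})G_t]=(q^3x_t+p^3z_t)(px_t+qz_t)\\
+\E\big[\{q^3(x_{t+1}-x_t)+p^3(z_{t+1}-z_t)\}G_t\big].
\end{multline*}
The first term equals $x_tz_t+pq(qx_t-pz_t)^2$, which is at least $x_tz_t$. By Cauchy--Schwarz, the absolute value of the second is at most
\[
2(q^3a+p^3b)\,\|G_t\|_{t-1}\le\Delta^*\sqrt{1+2pq\,x_tz_t}\le\Delta^*(1+pq\,x_tz_t).
\]
Combining these bounds gives $\E[T_t|\cF_{t-1}]\le\Delta^*$. The $T_t$ are uniformly bounded and $\cF_{t+1}$-measurable. For small $\lambda>0$, the product of $1+\lambda(T_t-\Delta^*)$ over odd $t$ is therefore a nonnegative supermartingale. Rejecting when it reaches $1/\alpha$ gives a level-$\alpha$ test.

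Under $Q_\Delta$, the variables $T_1,T_3,\dots$ are iid with mean $(1-pq\Delta^*)\Delta\ge(1-\Delta^*/2)\Delta>\Delta^*$. For small $\lambda$ the expected log-payoff is positive, so the product tends to infinity almost surely. This proves (a).

\paragraph{Posterior matching.}
We use the recursion of~\cite{pm}. Fix $M\ge1$. Let $\phi$ be the density of a standard normal variable conditioned to lie in $[-M,M]$. Let $\Phi$ be its distribution function and $v_M$ its variance. Take $\beta_1,\beta_2\ge0$ with $\beta:=\sqrt{\beta_1^2+\beta_2^2}\le1/(2M)$.

Draw $\theta_1\sim\phi$, and let $\cF_t$ be generated by $\theta_1$ and the first $t$ records. Given $\cF_{t-1}$, let $X_t,Z_t\in\{\pm1\}$ be independent with means $\beta_1\theta_t$ and $\beta_2\theta_t$. This system is fair. Define $\theta_{t+1}\in[-M,M]$ by
\begin{equation}\label{eq:pm}
\Phi(\theta_{t+1})=\frac{\int_{-M}^{\theta_t}(1+\beta_1uX_t)(1+\beta_2uZ_t)\phi(u)\,du}{1+v_M\beta_1\beta_2X_tZ_t}.
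\end{equation}
Suppose that $\theta_t$ has density $\phi$ given the first $t-1$ records. Given those records, the next one then has law $\frac14(1+v_M\beta_1\beta_2xz)$. Moreover, the right side of~\eqref{eq:pm} is the posterior distribution function of $\theta_t$, evaluated at $\theta_t$. It is therefore uniform given the first $t$ records, so $\theta_{t+1}$ has density $\phi$ given them. By induction, the system impersonates $Q_\Delta$ with $\Delta=v_M\beta_1\beta_2$.

Since $\phi'(u)=-u\phi(u)$, we have $\int_{-M}^\theta u\phi(u)\,du=\phi(M)-\phi(\theta)$. Also, $\Phi^{-1}$ has a bounded second derivative on $[0,1]$. Taylor expansion of~\eqref{eq:pm} gives, uniformly in $\theta_t$,
\begin{equation}\label{eq:step}
\theta_{t+1}-\theta_t=-\Big(1-\frac{\phi(M)}{\phi(\theta_t)}\Big)(\beta_1X_t+\beta_2Z_t)+O_M(\beta^2),
\end{equation}
where the constant depends only on $M$. The factor in large parentheses lies in $[0,1]$. The conditional second moment of $\beta_1X_t+\beta_2Z_t$ is $\beta^2+2\beta_1^2\beta_2^2\theta_t^2$. Hence $\|\theta_{t+1}-\theta_t\|_{t-1}\le\beta(1+K_M\beta)$ for some constant $K_M$.

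\paragraph{The sharp constant.}
Take $(\beta_1,\beta_2)=\beta(p,q)$ with $\beta^2=2r\Delta/(v_M\Delta^*)$, so that $v_M\beta_1\beta_2=\Delta$. Since $2\pi_t-1=\beta_1\theta_t$ and $2\mu_t-1=\beta_2\theta_t$, the system lies in $\cP(a,b)$ if $\beta^2(1+K_M\beta)\le2r$. Choose $M$ with $v_M\ge1-\zeta/2$. Then
\[
\beta^2\le2r\,\frac{1-\zeta}{1-\zeta/2}.
\]
So the required inequality and the condition $\beta\le1/(2M)$ both hold once $r$ is small enough in terms of $\zeta$. This proves (b).

\paragraph{Other drift bounds.}
Now take $M=1$. By~\eqref{eq:step}, $|\theta_{t+1}-\theta_t|\lesssim\beta$ on every path. With $\beta_1,\beta_2$ as in the preceding paragraph, the increments of $\pi$ and $\mu$ are $O(a\Delta/\Delta^*)$ and $O(b\Delta/\Delta^*)$, and $\beta^2\lesssim\Delta/\Delta^*$. Since $\Delta^*\ge\min(a,b)$, the first claim of (c) follows.

For the second claim, assume $R>0$ and take $H,\eps,\rho$ and $\lambda=\eta/\sqrt H$ as in Appendix~\ref{app:lower}. Again assume by symmetry that $\om(H)\ge H^{-1/2}$. The hypothesis on the moduli gives $\om(h)\ge\sqrt{\rho/H}$. Set $(\beta_1,\beta_2)=(\eps\lambda,\lambda)$. By~\eqref{eq:step}, the increments of $\theta$ are $O(\lambda)$ with conditional mean $O(\lambda^2)$. As $|\theta_t|\le1$,
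\[
\|\theta_{t+h}-\theta_t\|_{t-1}\lesssim\min\{1,\lambda\sqrt h+\lambda^2h\}\lesssim\sqrt\rho .
\]
Using~\eqref{eq:room}, the $h$-step changes of $\pi$ and $\mu$ thus have norms $O(\eta\,\op(h))$ and $O(\eta\,\om(h))$. For every $\eta$ below a universal constant, the system lies in $\cP(\omega)$ and impersonates $Q_\Delta$ with $\Delta=v_1\eta^2R/12$. \qed

\subsection{Proofs of Proposition~\ref{prop:delay} and Corollary~\ref{cor:minimax}}\label{app:rest}

\paragraph{Delayed feedback.}
Take $h=1$ and $t=j+1$ in~\eqref{eq:decomp}. Given $\cF_{t-2}$, the terms I and II still have mean zero, and $\mathrm{III}=(\pi_t-\pi_{t+1})(Y_t-Y_{t-1})$. If the group mix is delayed, the first factor is $\cF_{t-2}$-measurable, so by~\eqref{eq:drift} it is at most $a$ in absolute value. Therefore
\[
|\E[e_j|\cF_{t-2}]|\le a\,|\E[\mu_t-\mu_{t-1}|\cF_{t-2}]|\le ab .
\]
As $e_j^2\le25/16$, we obtain $\E[e^{\pm\lambda e_j}|\cF_{t-2}]\le\exp\{\lambda(ab+2\lambda)\}$ for $\lambda\in(0,1]$. This replaces Lemma~\ref{lem:score}. The new $f_k$ satisfies~\eqref{eq:fee} with $ab$ in place of $R$, so the rest of Appendix~\ref{app:upper} applies unchanged. The case of a delayed mean output is symmetric.

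For the converse, put iid uniform signs $\sigma_t$ in $\cF_0$. Let $X_t,Z_t\in\{\pm1\}$ be conditionally independent with means $a\sigma_t$ and $b\sigma_t$. This system is fair. Any two values of $\pi$ differ by at most $a$, and any two values of $\mu$ by at most $b$. The records are iid with law $\frac14(1+ab\,xz)$. \qed

\paragraph{Minimax estimation.}
For the upper bound, take $\hat c=S_{n,k}/n$ with $2^k\asymp\sqrt n$. By~\eqref{eq:fee}, \eqref{eq:master} and $\E\Lambda_k<3$, its risk is $O(R+n^{-1/2})$.

For the lower bound, note that every $Q_\Delta$ belongs to $\cP(\omega)$. Le Cam's two-point method, applied to $Q_0$ and $Q_\Delta$ with $\Delta=1/(2\sqrt n)$, gives a lower bound of order $n^{-1/2}$. Next suppose $R>0$, and take $P$, $Q$ and $H$ from Appendix~\ref{app:lower}. If $n<H$, then $R\le12/n$ and there is nothing more to prove. Otherwise, complete epochs cover at least half of the times $1,\dots,n$. Any estimator has the same law under $P$ and $Q$, so
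\begin{equation}\label{eq:twopoint}
\E_P|\hat c|+\E_Q|\hat c-C_n/n|\ge\E_Q[C_n/n]\ge\kappa R/2 .
\end{equation}
Since $C_n=0$ under $P$, this proves the first claim.

\paragraph{Bounds on every path.}
The lower bound of order $n^{-1/2}$ is unchanged. Apply the construction of Appendix~\ref{app:lower} to the moduli $\omega/K$, where $K=K_0\sqrt{\log(en)}$ and $K_0\ge1$ is a universal constant. Note that $R(\omega/K)\ge R(\omega)/K^2$. The system $Q$ obeys its drift bounds on every path.

Under $P$, apply the Azuma--Hoeffding inequality and a union bound to the martingale parts of $\ell$ and $N$. With probability at least $1-1/n$, we get $\Gamma\lesssim\sqrt{\rho\log(en)}$ for all pairs of times up to $n$ that share an epoch. Use this in place of~\eqref{eq:Gamma}. For $K_0$ large enough, on this event the paths of $\pi$ and $\mu$ obey the moduli $\omega$ up to time $n$.

Now modify $P$ at the first time its next pair $(\pi_t,\mu_t)$ would violate one of these bounds, or at time $n+1$ if that comes first. From then on, hold both means at their previous values and keep the two coordinates conditionally independent. The modified system is fair. Since moduli are nondecreasing, it obeys $\omega$ on every path. The law of its first $n$ records is within $1/n$ of that under $Q$ in total variation.

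We may assume $|\hat c|\le1/4$, so~\eqref{eq:twopoint} holds for the modified system with $R(\omega/K)$ in place of $R$ and an additional error of at most $1/n$. That error and the case $n<H$ are both absorbed by the bound of order $n^{-1/2}$. The minimax risk is therefore at least of order $R(\omega)/\log(en)+n^{-1/2}$. \qed

\end{document}
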